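# A descent method for monotone second-order cone complementarity problems: convergence rates beyond strict feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Pan proved that a Jacobian-free descent method for the Yamashita–Fukushima merit function converges subsequentially on monotone, strictly feasible second-order cone complementarity problems. They asked for a convergence rate and for weaker assumptions. We obtain both for the unchanged algorithm, on every symmetric cone, when the penalty term of the merit function is convex with a locally Lipschitz derivative.

For a monotone, locally Lipschitz mapping, we replace strict feasibility by a one-sided condition and a Lipschitz-type condition on a level set, which may be unbounded. Both conditions hold for every strictly feasible problem, and also for every feasible problem with a cocoercive mapping. Under them the merit values are $O(1/\log k)$. They are $O(k^{-\alpha})$ for a problem-dependent $\alpha>0$ if a solution exists, and $O(k^{-1/2})$ under strict feasibility. The first and last orders are attained. A two-variable example shows that monotonicity and solvability alone do not suffice.

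*MSC:* 90C33; 65K05

*Keywords:* Second-order cone; Symmetric cone; Complementarity; Merit function; Descent method; Convergence rate

## 1. Introduction

Given a mapping $F:V\to V$ on a Euclidean space, we look for $\zeta\in V$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle F(\zeta),\zeta\rangle=0. \tag{1}$$

This is the second-order cone complementarity problem (SOCCP) when $V=\mathbb R^n$ and $\mathcal K$ is a product of cones $\{(x_1,x_2):\|x_2\|\le x_1\}$. Such a $\mathcal K$ is the cone of squares for the blockwise Jordan product $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$. Our proofs use only this algebraic structure, so we let $\mathcal K$ be the cone of squares of any Euclidean Jordan algebra $V$. Nonlinear and semidefinite complementarity problems are then included.

Problem (1) is *feasible* if $\zeta,F(\zeta)\in\mathcal K$ for some $\zeta$. It is *strictly feasible* if both can be taken in $\operatorname{int}\mathcal K$.

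One approach to (1) starts from the Fischer–Burmeister functions

$$\phi_{\rm FB}(x,y)=(x^2+y^2)^{1/2}-x-y,\qquad \psi_{\rm FB}=\tfrac12\|\phi_{\rm FB}\|^2,$$

and minimizes the merit function of Yamashita and Fukushima [17],

$$f(\zeta)=\psi_0(\langle F(\zeta),\zeta\rangle)+\psi_{\rm FB}(F(\zeta),\zeta), \tag{2}$$

which Chen and Tseng [5] studied for the SOCCP. Here $\psi_0(t)=0$ for $t\le0$ and $\psi_0'(t)>0$ for $t>0$. We also require $\psi_0$ to be convex with a locally Lipschitz derivative. This covers the choices $\frac14\max\{0,t\}^4$ of [17] and $\frac12\max\{0,t\}^2$ of [3].

Descent methods that avoid the Jacobian of $F$ were given by Geiger and Kanzow [10] for the nonnegative orthant, in [17] for the semidefinite cone, and by Chen and Pan [3] for the SOCCP. The main result of [3] is that, for a smooth monotone $F$ and a strictly feasible problem, the iterates have accumulation points and all of these solve (1). Its proof rests on bounded level sets.

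With other search directions, Yamada, Yamashita and Fukushima [16] and Pan and Chen [13] obtained linear rates under strong monotonicity. Fukushima and Pang [9] studied when possibly unbounded stationary sequences of a merit function are minimizing. We know of no rate for the method of [3], and of no proof that it drives $f$ to zero on a class of problems where its iterates can be unbounded.

The purpose of this paper is to supply both. We use a one-sided condition (A1) and a Lipschitz-type condition (A2), stated in Section 3. For monotone, locally Lipschitz $F$, they hold in each of these cases:

- the problem is strictly feasible;
- $F$ is cocoercive and the problem is feasible, which includes every feasible symmetric affine problem of the type tested in [3];
- $F$ is the Lipschitz gradient of a convex function that is bounded below on $\mathcal K$;
- $F$ is affine and $F(\eta)\in\mathcal K$ for some $\eta\in\operatorname{int}\mathcal K$.

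Under (A1) and (A2), Theorem 3.1 gives $f(\zeta^k)=O(1/\log k)$. The rate is polynomial if (1) is solvable, and is $O(k^{-1/2})$ if (1) is strictly feasible. Compactness is replaced by an identity for $\nabla\psi_{\rm FB}$, which shows that $\|\zeta^k\|^2$ grows at most linearly in the sum of the step-sizes. Section 4 shows the limits of these results.

A few words on notation. The identity of $V$ is $e$, and $L_xy=x\circ y$. The inner product is associative, so $L_x$ is self-adjoint. We write $x\preceq y$ for $y-x\in\mathcal K$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the starting point and the parameters of the algorithm, but not on the iteration.

## 2. Preliminaries

Throughout, $F$ is locally Lipschitz and *monotone*, that is, $\langle F(\zeta')-F(\zeta),\zeta'-\zeta\rangle\ge0$ for all $\zeta,\zeta'$. Differentiability is not needed. A mapping $G$ is *cocoercive* if there is $\mu>0$ with

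$$\langle G(\zeta')-G(\zeta),\zeta'-\zeta\rangle\ge\mu\|G(\zeta')-G(\zeta)\|^2\qquad\text{for all }\zeta,\zeta'.$$

Lipschitz gradients of convex functions are cocoercive [1]. In particular, so is $M\zeta+q$ when $M$ is symmetric positive semidefinite.

We need the following standard facts; see [7,11].

**Property 2.1.**

(a) *The cone $\mathcal K$ is self-dual. The operator $L_q$ is positive semidefinite for $q\in\mathcal K$ and positive definite for $q\in\operatorname{int}\mathcal K$.*

(b) *For every $w$, the operator $P(w)=2L_w^2-L_{w^2}$ maps $\mathcal K$ into $\mathcal K$, and $L_{w^2}-L_w^2$ is positive semidefinite.*

(c) *Every $y$ equals $y_+-y_-$ with $y_\pm\in\mathcal K$ and $y_+\circ y_-=0$. Moreover $(y^2)^{1/2}=y_++y_-$ and $\|y_-\|=\operatorname{dist}(y,\mathcal K)$.*

(d) *If $0\preceq q\preceq q'$, then $q^{1/2}\preceq (q')^{1/2}$.*

For the second part of (b), note that $L_{w^2}-L_w^2$ acts on the Peirce spaces of $w$ as multiplication by $(\lambda_i-\lambda_j)^2/4$, where the $\lambda_i$ are the eigenvalues of $w$.

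**Lemma 2.1** ([11,12]). *We have $\phi_{\rm FB}(x,y)=0$ if and only if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. The function $\psi_{\rm FB}$ is differentiable on $V\times V$, and its gradient is Lipschitz with some constant $\ell$.*

The Lipschitz property was first proved in [14] for the semidefinite cone and in [4] for second-order cones.

The next lemma is the basis of our analysis. Part (a) is known, and the first inequality in (b) is the Jordan-algebraic form of an inequality of Tseng [15]. Parts (c) and (d) will control unbounded iterates.

**Lemma 2.2.** *For $x,y\in V$, let $\phi,\psi,a,b$ be the values of $\phi_{\rm FB},\psi_{\rm FB},\nabla_x\psi_{\rm FB},\nabla_y\psi_{\rm FB}$ at $(x,y)$. Put $\gamma=\langle a,b\rangle$ and $m=-(\phi+a+b)$. Then*

(a) *$x+\phi\in\mathcal K$, $\ y+\phi\in\mathcal K$, $\ \|a\|^2+\|b\|^2\le2\ell\psi$, and $\langle x,a\rangle+\langle y,b\rangle=2\psi$;*

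(b) *$\|m\|^2\le4\gamma$ and $\psi^2\le(\|x\|^2+\|y\|^2)\gamma$;*

(c) *$\langle y,a\rangle+\langle x,b\rangle=\langle x,y\rangle-3\psi+\langle\phi,m\rangle$;*

(d) *$\|b\|+\|y_-\|\le C(\|x\|+\|\phi\|)^{1/2}\gamma^{1/4}$, where $C$ depends only on $V$.*

**Proof.** Put $z=(x^2+y^2)^{1/2}$, $u=z-x=y+\phi$ and $v=z-y=x+\phi$. Then $\|z\|^2=\|x\|^2+\|y\|^2$. Expanding both sides shows that $\phi^2=2u\circ v$.

(a) Property 2.1(c) and (d) give $x_++x_-\preceq z$ and $y_++y_-\preceq z$, so $u,v\in\mathcal K$. The gradient bound holds for every nonnegative function with an $\ell$-Lipschitz gradient. The last assertion is Euler's identity, since $\psi_{\rm FB}$ is positively homogeneous of degree two.

By continuity, it suffices to prove the other parts on the dense set where $z\in\operatorname{int}\mathcal K$. Put $w=L_z^{-1}\phi$. Differentiating $z^2=x^2+y^2$ gives

$$a=x\circ w-\phi=-u\circ w,\qquad b=y\circ w-\phi=-v\circ w.$$

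Since $u+v=z+\phi$, we obtain $m=\phi\circ w$. Hence $\langle z,m\rangle=\|\phi\|^2=2\psi$.

(b) By Property 2.1(a) and (b),

$$\gamma=\langle L_w^2u,v\rangle=\tfrac12\langle P(w)u,v\rangle+\tfrac12\langle w^2,u\circ v\rangle\ge\tfrac14\langle\phi,L_{w^2}\phi\rangle\ge\tfrac14\|m\|^2.$$

Therefore $2\psi=\langle z,m\rangle\le2\|z\|\sqrt\gamma$.

(c) Taking squared norms in $x+y=z-\phi$ gives $\langle x,y\rangle=\psi-\langle z,\phi\rangle$. Thus

$$\langle x+y,a+b\rangle=-\langle z-\phi,\phi+m\rangle=-\langle z,\phi\rangle+\langle\phi,m\rangle=\langle x,y\rangle-\psi+\langle\phi,m\rangle.$$

Now subtract Euler's identity.

(d) We have $\langle w,L_zw\rangle=\langle w,\phi\rangle=\langle e,m\rangle\le2\|e\|\sqrt\gamma$. If $0\preceq q\preceq2z$, it follows that

$$\|q\circ w\|^2\le\|L_q\|\langle w,L_qw\rangle\le2\|L_q\|\langle w,L_zw\rangle\le C\|q\|\sqrt\gamma.$$

This applies to $q=v$ and to $q=y_-$. Since $\|v\|\le\|x\|+\|\phi\|$ and $\|y_-\|\le\|\phi\|$, both $\|b\|$ and $\|y_-\circ w\|$ satisfy the required bound. Finally,

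$$\|y_-\|^2\le\langle y_-,u-y\rangle=\langle y_-,\phi\rangle=\langle y_-,y\circ w-b\rangle=-\langle y_-,y_-\circ w+b\rangle.$$

So $\|y_-\|\le\|y_-\circ w\|+\|b\|$. $\square$

From now on, the quantities of Lemma 2.2 are evaluated at $(x,y)=(F(\zeta),\zeta)$. We also write

$$s=\langle x,\zeta\rangle,\qquad p=\psi_0'(s),\qquad R^2=1+\|x\|^2+\|\zeta\|^2,$$

$$d=-(p\zeta+a),\qquad D=\langle p\zeta+a,\,px+b\rangle.$$

Fix a starting point $\zeta^0$ and let

$$\mathcal L=\{\zeta: f(\zeta)\le f(\zeta^0)+1\}.$$

On $\mathcal L$, the vectors $\phi,a,b,m$ have norm at most $C\sqrt f$, so they are bounded. Convexity gives $\psi_0(t)\to\infty$ as $t\to\infty$, so $s\le\bar s$ on $\mathcal L$ for some $\bar s>0$. Let $\ell_0$ be a Lipschitz constant of $\psi_0'$ on $(-\infty,\bar s]$.

**Lemma 2.3.** *At every point, $D\ge pf+\gamma$ and $D\ge f^2/(2R^2)$. On $\mathcal L$, we also have $p^2\le Cf$ and $p^4\le CD$.*

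**Proof.** As in [5,17], Euler's identity gives $D=p^2s+2p\psi+\gamma$. Convexity gives $0\le\psi_0(s)\le ps$, and the first inequality follows.

Since $s\le R^2$, we have $\psi_0(s)^2\le R^2p^2s$. With Lemma 2.2(b), this yields $R^2D\ge\psi_0(s)^2+\psi^2\ge f^2/2$.

On $\mathcal L$, integrating $\psi_0'(s-r)\ge p-\ell_0r$ over $0\le r\le p/\ell_0$ gives $p^2\le2\ell_0\psi_0(s)$. In particular $p$ is bounded. If $p>0$, then $p\le\ell_0s$, so $p^4\le Cp^2s\le CD$. $\square$

## 3. Main results

We first recall the method of [3], with stopping tolerance zero.

**Algorithm 3.1.**

(Step 0) Choose $\zeta^0\in V$, $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$. Set $k=0$.

(Step 1) Stop if $f(\zeta^k)=0$.

(Step 2) Compute $d^k=d(\zeta^k)$.

(Step 3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$f(\zeta^k+td^k)\le(1-\sigma t^2)f(\zeta^k). \tag{3}$$

(Step 4) Set $\zeta^{k+1}=\zeta^k+t_kd^k$, increase $k$ by one, and return to Step 1.

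A subscript $k$ denotes evaluation at $\zeta^k$. We assume $f_k>0$ for all $k$, since otherwise the method stops at a solution. Our two conditions are the following.

**(A1)** There are $\eta\in\operatorname{int}\mathcal K$ and $\xi\in\mathcal K$ such that $\theta(\zeta)=\langle F(\zeta)-\xi,\zeta-\eta\rangle$ is bounded below on $V$.

**(A2)** There is $C$ such that, for all $\zeta,\zeta'\in\mathcal L$,

$$\|F(\zeta')-F(\zeta)\|^2+|s(\zeta')-s(\zeta)|^2\le C\|\zeta'-\zeta\|^2+C(1+\|\zeta\|^2)\langle F(\zeta')-F(\zeta),\zeta'-\zeta\rangle.$$

Condition (A1) says that the Fitzpatrick function [8] of $F$ is finite at $(\eta,\xi)$. It is one-sided in that $\xi$ may lie on the boundary of $\mathcal K$. The next lemma gives sufficient conditions. Cases (ii) and (iii) follow an idea of Brezis and Haraux [2].

**Lemma 3.1.**

(a) *Condition (A1) holds in each of these cases:*

  (i) *$F(\eta)\in\mathcal K$ for some $\eta\in\operatorname{int}\mathcal K$;*

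  (ii) *$F$ is cocoercive and $F(\bar\zeta)\in\mathcal K$ for some $\bar\zeta\in V$;*

  (iii) *$F=\nabla g$ with $g$ convex and $g_*:=\inf_{\mathcal K}g>-\infty$.*

(b) *Under (A1), the functions $F$, $s$ and $\theta$ are bounded on $\mathcal L$.*

(c) *If (1) is strictly feasible, then $\mathcal L$ is bounded and both (A1) and (A2) hold.*

(d) *Suppose $F=A+G$ with $A$ linear and skew-adjoint and $G$ cocoercive, as is true of every monotone affine $F$. Then (A1) implies (A2).*

**Proof.** (a) In case (i), take $\xi=F(\eta)$. In case (ii), take $\xi=F(\bar\zeta)$ and $\eta=e$. Then $\theta(\zeta)\ge\mu\|x-\xi\|^2-\|x-\xi\|\,\|\bar\zeta-e\|$, which is bounded below.

In case (iii), Fenchel duality gives $\xi\in\mathcal K$ with

$$\tilde g(\zeta):=g(\zeta)-\langle\xi,\zeta\rangle\ge g_*\qquad\text{for all }\zeta\in V. \tag{4}$$

With $\eta=e$, convexity yields $\theta(\zeta)\ge\tilde g(\zeta)-\tilde g(e)\ge g_*-\tilde g(e)$.

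(b) We have

$$\theta+\langle\xi,\zeta+\phi\rangle+\langle\eta,x+\phi\rangle=s+\langle\xi,\eta\rangle+\langle\xi+\eta,\phi\rangle. \tag{5}$$

On $\mathcal L$ the right side is bounded above. On the left, $\theta$ is bounded below and the other two terms are nonnegative. Hence all three terms are bounded, and so is $s$. Since $\eta\in\operatorname{int}\mathcal K$ and $x+\phi\in\mathcal K$, we have $\langle\eta,x+\phi\rangle\ge c\|x+\phi\|$. Thus $x$ is bounded.

(c) Case (i) applies with $\xi\in\operatorname{int}\mathcal K$, so (5) bounds $\zeta$ as well. Both $F$ and $s$ are Lipschitz on bounded sets, which gives (A2).

(d) The mapping $H=G+A\eta-\xi$ is cocoercive, and $\theta(\zeta)=\langle H(\zeta),\zeta-\eta\rangle$. Fix $\zeta\in V$ and put

$$h=H(\zeta),\qquad \hat\zeta=\tfrac12(\zeta+\eta-\mu h),\qquad \Delta=h-H(\hat\zeta).$$

Then $\zeta-\hat\zeta=\frac12(\zeta-\eta+\mu h)=\hat\zeta-\eta+\mu h$. Hence

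$$\mu\|\Delta\|^2\le\langle\Delta,\zeta-\hat\zeta\rangle=\tfrac12\theta(\zeta)-\theta(\hat\zeta)-\tfrac\mu2\|h\|^2+\mu\langle\Delta,h\rangle.$$

Using $\langle\Delta,h\rangle\le\|\Delta\|^2+\frac14\|h\|^2$, we obtain

$$\tfrac\mu4\|H(\zeta)\|^2\le\tfrac12\theta(\zeta)-\inf\theta. \tag{6}$$

By (b), $G$ is therefore bounded on $\mathcal L$.

For $\zeta,\zeta'\in\mathcal L$, skew-adjointness gives

$$s(\zeta')-s(\zeta)=\langle G(\zeta')-G(\zeta),\zeta\rangle+\langle G(\zeta'),\zeta'-\zeta\rangle$$

and $\mu\|G(\zeta')-G(\zeta)\|^2\le\langle F(\zeta')-F(\zeta),\zeta'-\zeta\rangle$. Since $F$ is globally Lipschitz, (A2) follows. $\square$

Next we bound the step-sizes from below.

**Lemma 3.2.** *Let $B\subseteq\{\zeta:0<f(\zeta)\le f_0\}$. Suppose that (A2) holds or that $B$ is bounded. Then there is $\epsilon>0$ such that, for every $\zeta\in B$, the number $\bar t=\epsilon\min\{D/f,\ \sqrt f/R^2\}$ lies in $(0,1]$ and*

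$$f(\zeta+td)\le(1-\sigma t^2)f(\zeta)-\sigma tD \tag{7}$$

*for all $0<t\le\bar t$.*

**Proof.** Lemma 2.3 gives $\bar t>0$, and $\bar t\le1$ for small $\epsilon$. If $B$ is bounded, all segments $[\zeta,\zeta+d]$ lie in one ball, on which the inequality in (A2) holds.

Let $0<t\le\bar t$, and suppose first that $\zeta'=\zeta+td\in\mathcal L$. Put $\Delta x=F(\zeta')-x$ and $E=\langle\Delta x,td\rangle\ge0$. Then

$$\Delta s:=s(\zeta')-s=\langle\Delta x,\zeta\rangle+t\langle x,d\rangle+E.$$

By the Lipschitz continuity of $\nabla\psi_{\rm FB}$ and $\psi_0'$,

$$f(\zeta')\le f+\langle a,\Delta x\rangle+t\langle b,d\rangle+p\,\Delta s+\tfrac\ell2\big(\|\Delta x\|^2+t^2\|d\|^2\big)+\tfrac{\ell_0}2|\Delta s|^2.$$

The three terms following $f$ sum to $-E/t-tD+pE$. Since $p$ is bounded, the inequality in (A2) gives

$$f(\zeta')\le f-tD+Ct^2\|d\|^2+(CR^2-1/t)E.$$

The last term is nonpositive for small $\epsilon$, because $tR^2\le\epsilon\sqrt{f_0}$.

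Next, $\|d\|^2\le2p^2R^2+4\ell f$. We have $tf\le\epsilon D$ and, by Lemma 2.3,

$$tp^2R^2\le\epsilon p^2\sqrt f\le C\epsilon pf\le C\epsilon D.$$

For small $\epsilon$, independent of $\zeta\in B$, it follows that $f(\zeta')\le f-\frac34tD$ and $\sigma t^2f\le\frac14tD$. Since $\sigma<\frac12$, this gives (7).

We have shown that, on $[0,\bar t]$, the continuous function $t\mapsto f(\zeta+td)$ takes no value in $(f_0,f_0+1]$. It starts at or below $f_0$, so the whole segment lies in $\mathcal L$. $\square$

Taking $B$ to be a single point shows that Step 3 always terminates. If (A2) holds or $\{\zeta^k\}$ is bounded, take $B$ to be the set of all iterates. Then $t_k\ge\beta\bar t_k$, and Lemma 2.3 gives

$$t_k\ge c\min\{D_k/f_k,\ \sqrt{f_k}/R_k^2\},\qquad t_k\ge cf_k/R_k^2. \tag{8}$$

We can now prove the main result.

**Theorem 3.1.** *Let $F$ be monotone and locally Lipschitz, let $\psi_0$ be as in Section 1, and let $\{\zeta^k\}$ be generated by Algorithm 3.1.*

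(a) *If (A1) and (A2) hold, then $\{F(\zeta^k)\}$ is bounded and $f(\zeta^k)=O(1/\log k)$.*

(b) *If (A1) and (A2) hold and (1) has a solution, then $f(\zeta^k)=O(k^{-\alpha})$ for some $\alpha>0$. The exponent may depend on the problem, $\zeta^0$, $\sigma$ and $\beta$.*

(c) *If $\{\zeta^k\}$ is bounded, and in particular if (1) is strictly feasible, then $f(\zeta^k)=O(k^{-1/2})$.*

*In each case, the distances of $\zeta^k$ and $F(\zeta^k)$ from $\mathcal K$ are at most $\sqrt{2f(\zeta^k)}$, we have $\limsup_k\langle F(\zeta^k),\zeta^k\rangle\le0$, and every accumulation point solves (1).*

**Proof.** The final assertions follow from $f_k\to0$ and Lemmas 2.1 and 2.2(a). We prove the rates in four steps.

(i) *Growth of the iterates under (A1).* If $f_k\to0$, then $p_k\to0$. Otherwise (3) forces $t_k\to0$. Since $t_k$ and $p_k$ are both bounded, there is $k_0$ with $t_kp_k\le\frac12$ for $k\ge k_0$.

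Fix such a $k$ and omit it from the notation. For any $\bar\zeta\in V$,

$$\begin{aligned}\|\zeta+td-\bar\zeta\|^2-\|\zeta-\bar\zeta\|^2&\le-2tp\langle\zeta,\zeta-\bar\zeta\rangle+2t^2p^2\|\zeta\|^2+2t^2\|a\|^2-2t\langle a,\zeta-\bar\zeta\rangle\\&\le t\big(p\|\bar\zeta\|^2+2\|a\|^2-2\langle a,\zeta-\bar\zeta\rangle\big).\end{aligned} \tag{9}$$

Lemma 2.2(c) gives

$$\langle a,\zeta\rangle=s-3\psi+\langle\phi,m\rangle-\langle x,b\rangle. \tag{10}$$

By Lemma 3.1(b), the right side is bounded on $\mathcal L$, although $\zeta$ need not be. So (9) with $\bar\zeta=0$ yields $\|\zeta^{k+1}\|^2\le\|\zeta^k\|^2+Ct_k$. Since $\{F(\zeta^k)\}$ is bounded, we obtain, for all $k$,

$$R_k^2\le CS_k,\qquad\text{where } S_k=1+\sum_{j<k}t_j. \tag{11}$$

(ii) *Proof of (a).* By (8) and (11), $t_k\ge cf_k/S_k$. Hence (3) gives

$$\frac1{f_{k+1}}-\frac1{f_k}\ge\frac{\sigma t_k^2}{f_k}\ge c\,\frac{t_k}{S_k}\ge c\log\frac{S_{k+1}}{S_k}.$$

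Summing yields $1/f_k\ge c\log S_k$.

Also $S_{k+1}^2-S_k^2\ge2t_kS_k\ge cf_k$. As $\{f_k\}$ decreases, $S_k^2\ge ckf_k$. For each $k\ge1$, therefore, either $f_k\le k^{-1/2}$ or $S_k^2\ge c\sqrt k$. In both cases $f_k\le C/\log k$ once $k$ is large.

(iii) *A better growth bound when a solution exists.* Assume (A1) and (A2), and let $\zeta^*$ solve (1). Put

$$\omega=p+\|b\|+\|m\|+\|\zeta_-\|.$$

Since $F$ is bounded on $\mathcal L$, Lemmas 2.2 and 2.3 give

$$\omega\le C\sqrt f,\qquad\omega^4\le CD\qquad\text{on }\mathcal L. \tag{12}$$

Monotonicity gives $s\ge\langle F(\zeta^*),\zeta\rangle+\langle x,\zeta^*\rangle$. Moreover $x-a=(x+\phi)+b+m$, with $x+\phi\in\mathcal K$. Using (10), we find

$$\begin{aligned}\langle a,\zeta-\zeta^*\rangle&\ge\langle F(\zeta^*),\zeta\rangle+\langle x-a,\zeta^*\rangle-3\psi+\langle\phi,m\rangle-\langle x,b\rangle\\&\ge-3\psi-C\omega.\end{aligned}$$

Let $r_k=\|\zeta^k-\zeta^*\|^2$. By (9),

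$$r_{k+1}\le r_k+Ct_k(f_k+\omega_k)\qquad(k\ge k_0).$$

We now use (8). It gives $f_k\le Ct_kR_k^2$ and leaves two possibilities.

- If $t_k\ge c\sqrt{f_k}/R_k^2$, then (12) gives $\omega_k\le Ct_kR_k^2$.
- If $t_k\ge cD_k/f_k$, then (12) gives $\omega_k\le f_k+\omega_k^4/f_k^3\le f_k+Ct_kf_k^{-2}$.

Since $R_k^2\le C(1+r_k)$, both possibilities lead to

$$r_{k+1}\le r_k+C_1t_k^2(1+r_k+f_k^{-2})\qquad(k\ge k_0)$$

with a fixed constant $C_1$.

Fix $k\ge k_0$ and put $\rho_j=1+r_j+f_k^{-2}$. For $k_0\le j<k$ we have $f_j\ge f_k$, so $\rho_{j+1}\le(1+C_1t_j^2)\rho_j$. By (3), $\sigma\sum_{j<k}t_j^2\le\log(f_0/f_k)$. Hence $\rho_k\le\rho_{k_0}(f_0/f_k)^{C_1/\sigma}$. With $\kappa=2+C_1/\sigma$, this gives

$$R_k^2\le Cf_k^{-\kappa}. \tag{13}$$

(iv) *Proof of (b) and (c).* In case (b), we have just proved (13). In case (c), it holds with $\kappa=0$; recall from Lemma 3.1(c) that strict feasibility bounds the iterates.

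By (8), $t_k\ge cf_k^{1+\kappa}$. With $\nu=2+2\kappa$, inequality (3) gives

$$f_{k+1}^{-\nu}\ge f_k^{-\nu}(1+\nu\sigma t_k^2)\ge f_k^{-\nu}+c.$$

Thus $f_k=O(k^{-1/\nu})$, and $\nu=2$ in case (c). $\square$

For two important classes, no interior point is needed at all.

**Corollary 3.1.**

(a) *If $F$ is cocoercive and (1) is feasible, then $f_k=O(1/\log k)$ from every starting point. If moreover $\zeta^*$ is a solution, then $f_k=O(k^{-\alpha})$ for some $\alpha>0$, and $F(\zeta^k)\to F(\zeta^*)$.*

(b) *Let $F=\nabla g$ be Lipschitz, with $g$ convex and bounded below on $\mathcal K$. Then $f_k=O(1/\log k)$ and $g(\zeta^k)\to\inf_{\mathcal K}g$, whether or not the infimum is attained.*

**Proof.** The rates follow from Lemma 3.1 and Theorem 3.1.

In (a), cocoercivity and Lemma 2.2(a) give $\mu\|F(\zeta^k)-F(\zeta^*)\|^2\le s_k+C\|\phi_k\|$.

In (b), inequality (4) and convexity give, for every $\zeta\in\mathcal K$,

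$$g_*-\|\xi\|\,\|\phi_k\|\le g(\zeta^k)\le g(\zeta)+s_k+\|\zeta\|\,\|\phi_k\|.$$

Both limits follow, since $\phi_k\to0$ and $\limsup s_k\le0$. $\square$

The same argument handles two variants of the method. The first removes (A2) by using a stricter line search, which is still Jacobian-free. The second concerns the plain Fischer–Burmeister function, which was excluded in [3] because its level sets can be unbounded.

**Proposition 3.1.** *Let $F$ be monotone and locally Lipschitz, and assume (A1).*

(a) *If the test (3) is replaced by (7), then $f_k\to0$.*

(b) *If $F$ is cocoercive and Algorithm 3.1 is run with $\psi_0\equiv0$, then $\psi_{\rm FB}(F(\zeta^k),\zeta^k)=O(1/\log k)$.*

**Proof.** (a) The line search terminates by Lemma 3.2. Since (7) implies (3), and step (i) did not use (A2), the bound (11) still holds. By (7) and Lemma 2.3,

$$\frac1{f_{k+1}}-\frac1{f_k}\ge\frac{\sigma t_k}{2R_k^2}\ge c\log\frac{S_{k+1}}{S_k}.$$

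If $S_k\to\infty$, then $f_k\to0$. Otherwise $t_k\to0$, and the iterates are bounded by (11). Then (8) applies and gives $f_k\le Ct_k\to0$.

(b) Now $p=0$, and Lemma 2.3 remains valid. The terms containing $\Delta s$ disappear from the proof of Lemma 3.2, and $F$ is globally Lipschitz. So (8) holds.

By (5), and by (6) with $A=0$, we have $s\ge\frac\mu2\|x-\xi\|^2-C$ on $\mathcal L$. Then (10) gives $\langle a,\zeta\rangle\ge s-C(1+\|x\|)\ge-C$. Inequality (9) and the linear growth of $F$ yield (11). Step (ii) now applies unchanged. $\square$

**Remark 3.1.** In [3], strict feasibility is also replaced by the $R_{01}$ property, with a proof that still uses monotonicity to obtain descent. The authors ask whether the weaker $R_{02}$ property suffices. That property requires

$$\liminf_j\lambda_{\max}(y^j\circ F(y^j))/\|y^j\|^2>0$$

whenever $\|y^j\|\to\infty$ and $\|y^j_-\|+\|F(y^j)_-\|=o(\|y^j\|)$. For monotone $F$ it implies strict feasibility, so Theorem 3.1(c) covers both properties.

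To see this, let $y^j$ solve (1) for the strongly monotone mapping $F(y)+y/j-e$; a solution exists by [6]. Then $y^j\in\mathcal K$, $\|F(y^j)_-\|\le\|y^j\|/j$ and

$$y^j\circ F(y^j)=y^j-(y^j)^2/j\preceq y^j.$$

The $R_{02}$ property forces $\{y^j\}$ to be bounded. An accumulation point $\bar y\in\mathcal K$ satisfies $e\preceq F(\bar y)$, so $\bar y+\delta e$ is strictly feasible for small $\delta>0$.

## 4. Examples

This section contains three examples, each analysed by proof rather than by computation. They hold for every admissible $\psi_0$, $\sigma$ and $\beta$. We use the scalar identities

$$a=-\frac{(z-x)\phi}{z},\qquad x-a=\frac{x^2+\phi^2/2}{z},\qquad ab=\frac{\phi^4}{2z^2},\qquad\text{where } z=\sqrt{x^2+y^2}>0. \tag{14}$$

**Example 4.1** (The order $k^{-1/2}$ is attained). Let $\mathcal K=\mathbb R_+$ and $F(\zeta)=\zeta+1$. This problem is strongly monotone and strictly feasible.

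For $\zeta<0$ near zero, we have $p=0$, $z-x=O(\zeta^2)$ and $\phi=-\zeta+O(\zeta^2)$. Hence

$$f\sim\zeta^2/2,\qquad f'=O(|\zeta|),\qquad 0<d=O(|\zeta|^3).$$

If $\zeta^0<0$ is close to zero, the iterates increase and remain negative. Moreover,

$$\sigma t_k^2f_k\le f_k-f_{k+1}\le Ct_kf_k^2.$$

So $t_k\le Cf_k$ and $f_{k+1}\ge f_k-Cf_k^3$. The increments of $f_k^{-2}$ are therefore bounded, which gives $f_k\ge ck^{-1/2}$ for $k\ge1$.

The same iterates arise on the axis $\mathbb Re$ of any second-order cone, with $F(\zeta)=\zeta+e$.

**Example 4.2** (The order $1/\log k$ is attained). Let $\mathcal K=\mathbb R^3_+$, so that $e=(1,1,1)$. Put $\tau=\langle e,\zeta\rangle$ and $A\zeta=e\times\zeta/\sqrt3$. Then $\|A\zeta\|=\|\zeta-\tau e/3\|$. Define

$$F(\zeta)=A\zeta+h(\tau)e,\qquad h(\tau)=\begin{cases}\tau-2,&\tau\le1,\\-1/\tau,&\tau\ge1.\end{cases}$$

The second summand is the Lipschitz gradient of a convex function. With $\eta=e$ and $\xi=0$, we have $\theta=h(\tau)(\tau-3)\ge-1$. So (A1) and (A2) hold. The problem is infeasible, since $\langle e,F\rangle=3h<0$. By Theorem 3.1, the iterates have no accumulation point, although $f_k\to0$.

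We show that $f_k\ge c/\log k$ for a suitable start. Consider the convex set

$$\Omega=\{\zeta:\tau\ge\tau_0,\ \|A\zeta\|\le6\}$$

with $\tau_0$ large. The constants in the estimates below do not depend on $\tau_0$. On $\Omega$ we have $\zeta_i\ge\tau/4$, $s=-1$, $p=0$ and $\|x\|^2=\|A\zeta\|^2+3/\tau^2$.

For scalars with $y>0$, we can write $\psi_{\rm FB}(x,y)=\frac12x^2\chi(x/y)$, where

$$\chi(r)=\Big(1-\frac{r}{1+\sqrt{1+r^2}}\Big)^2$$

is smooth and $\chi(0)=1$. Together with (14), this gives on $\Omega$

$$f=\tfrac12\|x\|^2(1+O(1/\tau)),\qquad d=-x+O(1/\tau),\qquad 3/\tau\le\langle e,d\rangle\le C/\tau. \tag{15}$$

It also shows that each coordinate satisfies $\psi_{xx}\ge0$ and $|\psi_{xy}|+|\psi_{yy}|\le C/\tau^2$.

Choose $\zeta^0$ with $\langle e,\zeta^0\rangle=\tau_0$ and $\|A\zeta^0\|=1$, so that $\frac14\le f_0\le1$. Suppose $\tau_k\ge\tau_0$ and $\|A\zeta^k\|\le2$. Then $\|d^k\|\le4$, and the segment $[\zeta^k,\zeta^k+d^k]$ lies in $\Omega$. Since $f_{k+1}\le1$, (15) gives $\|A\zeta^{k+1}\|\le2$. By induction, all these segments lie in $\Omega$, and

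$$3t_k/\tau_k\le\tau_{k+1}-\tau_k\le1.$$

Let $\varphi(t)=f(\zeta^k+td^k)$. By (14) and (15),

$$-\varphi'(0)=\gamma_k+\langle e,d^k\rangle^2/\tau_k^2\le C(f_k^2+\tau_k^{-2})/\tau_k^2.$$

The second-derivative bounds and $h''=-2/\tau^3$ give $\varphi''\ge-C\|d^k\|^2/\tau_k^2\ge-\sigma f_k$ on $[0,1]$, for large $\tau_0$. Hence

$$f_k-f_{k+1}\le-t_k\varphi'(0)+\tfrac\sigma2t_k^2f_k.$$

By (3), the last term is at most half of the left side. Therefore

$$f_k-f_{k+1}\le C(f_k^2+\tau_k^{-2})\,t_k/\tau_k^2.$$

As long as $f_k\ge1/\tau_k$, this implies $f_{k+1}\ge f_k/2$ and

$$\frac1{f_{k+1}}-\frac1{f_k}\le\frac{Ct_k}{\tau_k^2}\le C_2\log\frac{\tau_{k+1}}{\tau_k}$$

with a fixed constant $C_2$. Take $\tau_0\ge\max\{4,C_2\}$. Induction then gives

$$1/f_k\le4+C_2\log(\tau_k/\tau_0)\le\tau_k\qquad\text{for all }k.$$

Since $\tau_k\le\tau_0+k$, we conclude that $f_k\ge c/\log k$ for $k\ge2$.

**Example 4.3** (Solvability cannot replace (A1)). Let $\mathcal K=\mathbb R^2_+$ and $F(u,v)=(v,-u)$. The solution set is $\{0\}\times\mathbb R_+$. Since $s\equiv0$, condition (A2) holds. Also $\theta\equiv0$ for $\eta=\xi=0$, so this pair satisfies everything in (A1) except $\eta\in\operatorname{int}\mathcal K$.

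Let $0<u\le1$, $v\ge3$ and $z=\sqrt{u^2+v^2}$. By (14),

$$d=\frac1z\big((z-v)(z-v-u),\ (z+u)(z-v+u)\big).$$

Since $0\le z-v\le u^2/(2v)$, we have

$$-u^3/(2v^2)\le d_1\le0,\qquad u\le d_2\le3u.$$

Start at $(u_0,v_0)=(1,3)$. For any step-sizes in $(0,1]$, induction gives $v_k\le v_{k+1}\le2v_k$ and

$$0\le u_k-u_{k+1}\le\frac{v_{k+1}-v_k}{2v_k^2}\le\frac1{v_k}-\frac1{v_{k+1}}.$$

Thus $u_k\ge\frac23$, and $f_k\ge\frac12u_k^2\ge\frac29$ for all $k$.

So the interiority of $\eta$ cannot be dropped from (A1). Nor can cocoercivity be replaced by monotonicity in Corollary 3.1(a), even for linear $F$.

## 5. Final remarks

We have shown that the descent method of [3] does not need bounded level sets. Under (A1) and (A2), the iterates may escape to infinity, but too slowly to keep the merit values away from zero. Under strict feasibility, the worst-case order of the merit values is exactly $k^{-1/2}$, and strong monotonicity does not improve it. The linear rate of [13] therefore depends on modifying the method.

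These results concern this particular algorithm. Projection methods such as the extragradient method converge on every solvable monotone Lipschitz problem [6], and Example 4.3 shows that Algorithm 3.1 does not.

Two questions remain open. We do not know the best exponent in Theorem 3.1(b), or whether it can be chosen independently of the problem. Also, Example 4.2 is infeasible, so it does not decide whether the logarithmic bound can be improved for feasible problems that have no solution.

## References

[1] J.-B. Baillon, G. Haddad, Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones, Israel J. Math. 26 (1977) 137–150.

[2] H. Brezis, A. Haraux, Image d'une somme d'opérateurs monotones et applications, Israel J. Math. 23 (1976) 165–186.

[3] J.-S. Chen, S. Pan, A descent method for a reformulation of the second-order cone complementarity problem, J. Comput. Appl. Math. 213 (2008) 547–558.

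[4] J.-S. Chen, D. Sun, J. Sun, The $SC^1$ property of the squared norm of the SOC Fischer–Burmeister function, Oper. Res. Lett. 36 (2008) 385–392.

[5] J.-S. Chen, P. Tseng, An unconstrained smooth minimization reformulation of the second-order cone complementarity problem, Math. Programming 104 (2005) 293–327.

[6] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[7] J. Faraut, A. Korányi, Analysis on Symmetric Cones, Oxford University Press, New York, 1994.

[8] S. Fitzpatrick, Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 59–65.

[9] M. Fukushima, J.-S. Pang, Minimizing and stationary sequences of merit functions for complementarity problems and variational inequalities, in: Complementarity and Variational Problems: State of the Art, SIAM, Philadelphia, 1997, pp. 91–104.

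[10] C. Geiger, C. Kanzow, On the resolution of monotone complementarity problems, Comput. Optim. Appl. 5 (1996) 155–173.

[11] M.S. Gowda, R. Sznajder, J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, Linear Algebra Appl. 393 (2004) 203–232.

[12] L. Kong, L. Tunçel, N. Xiu, The Fischer–Burmeister complementarity function on Euclidean Jordan algebras, Pacific J. Optim. 6 (2010) 423–440; also Research Report CORR 2007-17, University of Waterloo.

[13] S. Pan, J.-S. Chen, A linearly convergent derivative-free descent method for the second-order cone complementarity problem, Optimization 59 (2010) 1173–1197.

[14] C.-K. Sim, J. Sun, D. Ralph, A note on the Lipschitz continuity of the gradient of the squared norm of the matrix-valued Fischer–Burmeister function, Math. Programming 107 (2006) 547–553.

[15] P. Tseng, Merit functions for semi-definite complementarity problems, Math. Programming 83 (1998) 159–185.

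[16] K. Yamada, N. Yamashita, M. Fukushima, A new derivative-free descent method for the nonlinear complementarity problem, in: Nonlinear Optimization and Related Topics, Kluwer, Dordrecht, 2000.

[17] N. Yamashita, M. Fukushima, A new merit function and a descent method for semidefinite complementarity problems, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Boston, 1999, pp. 405–420.
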